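# Certifying Graphs with a Few Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-wise regression finds the edges between ordinary nodes of a $p$-node Ising model from $O(\log p)$ samples. At a hub, meaning a node whose total edge weight exceeds a fixed bound, it can report false edges. Tandon and Ravikumar proposed to detect such failures from the data. We ask how many samples this takes without their incoherence and regularization-path assumptions. We consider zero-field models whose covariance has bounded top eigenvalue. An estimator must report no false edge when there are at most $k=p^{\kappa+o(1)}\ge2$ hubs, and must find the edges of constant weight when there are none. For $\kappa<1/2$, a given edge can be certified in this sense if and only if $n/\sqrt p\to\infty$. For $\kappa>1/2$, there is a sharp threshold at $n=\frac{3-2\kappa}{2\kappa-1}\,k$, for one edge and for the whole graph alike. If false edges must be avoided in every zero-field Ising model, the threshold is exactly $n=p$. For ferromagnets with bounded top eigenvalue, the single-edge threshold is $\sqrt p$ with no limit on the number of hubs. These thresholds are information-theoretic, and we claim polynomial running time only for ferromagnets.

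## 1. Introduction

The graph of an Ising model records which variables interact directly. When every node has bounded total edge weight, the edges of constant weight can be learned from $O(\log p)$ samples (Klivans & Meka, 2017; Wu et al., 2019). The estimator is usually assembled from one regression per node, as in Ravikumar et al. (2010). If a few nodes are hubs, the regressions at the other nodes still succeed. The difficulty is that we are not told which regressions these are.

Tandon & Ravikumar (2014) address this with a "sufficiency measure", which tracks the stability of each neighborhood estimate under subsampling. Their estimator recovers the sufficiently strong edges at low-degree nodes, with no false edges, from polylogarithmically many samples. This guarantee assumes incoherence and a regularity condition on the selection probabilities. Both are imposed at every node, including the hubs, whose neighborhoods cannot be estimated.

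This suggests a question. *How many samples does it take to know that a neighborhood estimate can be trusted?* Take a graph with one edge, between nodes 1 and 2. Now delete the edge and join both nodes weakly to many common neighbors. The law of $(X_1,X_2)$ can be kept the same, so two non-adjacent hubs resemble two adjacent leaves. Any indicator of reliability must tell these cases apart.

We determine when this is possible. If $k=p^{\kappa+o(1)}$ hubs are allowed and the covariance has bounded top eigenvalue, the sample size needed to certify an edge is

$$
\text{of order }\sqrt p\quad(\kappa<\tfrac12),\qquad\qquad (1+o(1))\,\frac{3-2\kappa}{2\kappa-1}\,k\quad(\tfrac12<\kappa\le1).
$$

So two hubs cost as much as $p^{0.49}$ hubs, while $k=p^{3/4}$ hubs cost $3k$ samples. Avoiding false edges in all zero-field models costs $p$ samples.

The constant has a heuristic explanation. A set of $k$ hubs can enforce a linear relation among their spins up to an error $\epsilon$, and pass the dependence between nodes 1 and 2 through that error. The resulting correlations are visible when $\epsilon^2\gg\sqrt p/n$. The relation itself is visible when it is more accurate than those that arise by chance among $k$ columns of the data, which have error about $(k/p)^{k/(n-k)}$. The threshold is the sample size at which no $\epsilon$ escapes both checks.

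The closest earlier work concerns Gaussian models. Wasserman et al. (2013) bound the worst-case width of confidence intervals for partial correlations, and conclude that inference without structural assumptions needs $n>p$. Cai & Guo (2017), Bradic et al. (2022) and Xie & Huang (2026) give rates for inference in linear regression when the eigenvalues of the design are bounded on both sides. Our constant comes from the small eigenvalues that hubs can create. For logistic regression with a Gaussian design, the maximum likelihood estimate does not even exist below $n=2p$ (Candès & Sur, 2020).

We borrow several ideas. The rate $\sqrt p$ and quadratic residual statistics are familiar from regression (Ingster et al., 2010; Nickl & van de Geer, 2013). The two-hub example appears in Bento & Montanari (2011). Our many-hub example is a binary version of the sparse negative spike that Kelner et al. (2024) and Buhai et al. (2024) use for computational lower bounds. We analyze it by the second moment method for spiked models (Perry et al., 2018). To our knowledge, the dependence on the number of hubs and the sharp thresholds are new.

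## 2. Notation and Preliminaries

We observe $n$ independent samples $x^{(1)},\dots,x^{(n)}\in\{-1,1\}^p$ from

$$\mathbb P_\theta(x)\propto\exp\Big(\sum_{r<t}\theta_{rt}x_rx_t\Big).$$

Let $V=[p]$, let $E^*$ be the set of pairs with $\theta_{rt}\ne0$, and let $\Sigma=\mathbb E XX^\top$. Write $\theta_r$ for row $r$ of the symmetric matrix $\theta$, with $\theta_{rr}=0$, and $x_{\setminus r}$ for $x$ with coordinate $r$ set to zero. Then $\mathbb E[X_r\mid X_{\setminus r}]=\tanh\langle\theta_r,X\rangle$.

Fix constants $0<\alpha\le\beta$, $C_{\max}\ge5+4\alpha$ and $0<c_0\le e^{-2\beta}/\sqrt2$. Limits are taken as $p\to\infty$, and $c,C$ denote positive constants independent of $p$ and of the model. Unmarked norms are Euclidean. Throughout, $2\le k\le p$ and $k=p^{\kappa+o(1)}$.

**Definition 1 (Hubs and model classes).** A node $r$ is a *hub* if $\|\theta_r\|_1>\beta$, and $H$ is the set of hubs. Let

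$$\eta(\theta)=\min_{\|w\|=1}\mathbb E|\langle w,X\rangle| .$$

- $\mathcal I$ is the class of all models $\mathbb P_\theta$.
- $\mathcal H_k$ consists of those with $|H|\le k$ and $\Lambda_{\max}(\Sigma)\le C_{\max}$.
- $\mathcal F$ consists of those with all $\theta_{rt}\ge0$ and $\Lambda_{\max}(\Sigma)\le C_{\max}$.
- $\mathcal R_k$ consists of the models in $\mathcal H_k$ with $\eta(\theta)\ge c_0$ and $|H|\le(k+\sqrt p)/\log^3p$.

The eigenvalue bound is the upper half of condition (A1) of Tandon & Ravikumar (2014). By Lemma 1(a) below, $\mathcal R_k$ contains the hub-free class $\mathcal H_0$.

Among the edges with $|\theta_{rt}|\ge\alpha$, let $E_{\rm both}$ be those with both endpoints outside $H$, and $E_{\rm one}$ those with at least one endpoint outside $H$.

**Definition 2 (Certification).** Let $\mathcal R\subseteq\mathcal S$ be classes of models, and let $E_\bullet$ be $E_{\rm both}$ or $E_{\rm one}$. An estimator $\widehat E$ *certifies $E_\bullet$ over $(\mathcal S,\mathcal R)$* if

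$$\sup_{\mathcal S}\mathbb P(\widehat E\not\subseteq E^*)\to0\qquad\text{and}\qquad\sup_{\mathcal R}\mathbb P(E_\bullet\not\subseteq\widehat E)\to0 .$$

It does so *pairwise* if this holds with all edge sets restricted to one pair, chosen in advance.

Non-hubs retain some independent randomness however the hubs behave. All proofs are in the appendices.

**Lemma 1 (Anti-concentration).** *In every model, for all $w\in\mathbb R^p$ and $\tau>0$:*

*(a) $\mathbb E|\langle w,X\rangle|\ge e^{-2\beta}\|w_{V\setminus H}\|/\sqrt2$.*

*(b) $\sup_a\mathbb P(|\langle w,X\rangle-a|\le\tau)\le C/A$, where $A^2=\sum_{j\notin H}\min(w_j^2/\tau^2,1)$.*

*(c) If $\theta$ and $w$ have nonnegative entries, then $\mathbb E|\langle w,X\rangle|\ge\|w\|/\sqrt2$.*

### 2.1. $\ell_1$-constrained estimator

Let $\widehat\theta_r$ minimize the average of $\log(1+e^{-2x_r\langle\vartheta,x\rangle})$ over the first half of the data, subject to $\vartheta_r=0$ and $\|\vartheta\|_1\le\beta$. An optimization error of $n^{-1/2}$ is allowed. Write $\widehat\theta_{rt}$ for coordinate $t$ of $\widehat\theta_r$.

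**Lemma 2 (Guarantee at non-hubs; cf. Wu et al., 2019).** *If $r\notin H$, then with probability at least $1-p^{-2}$,*

$$\mathbb E_X\langle\theta_r-\widehat\theta_r,X\rangle^2\le C\sqrt{\log p/n}.$$

If $H$ were known, Lemmas 1(a) and 2 would let us certify $E_{\rm both}$ from $O(\log p)$ samples by thresholding. Any further cost comes from not knowing which nodes are hubs.

## 3. Our Algorithm

### 3.1. Sufficiency Measure

Holding $\widehat\theta_r$ fixed, define the residual and its correlation with the other spins:

$$\Delta_r(x)=x_r-\tanh\langle\widehat\theta_r,x\rangle,\qquad g_r=\mathbb E_X[\Delta_r(X)X_{\setminus r}].$$

These vectors and $\eta=\eta(\theta)$ control the error at every node, including the hubs.

**Proposition 1 (Error bound).** *In every model, if $\|g_r\|\le c\eta$, then for all $t\neq r$,*

$$|\theta_{rt}-\widehat\theta_{rt}|\le C\,\frac{\|g_r\|}{\eta}\Big(1+\frac{\|g_t\|}{\eta}\Big).$$

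*In a ferromagnet, if $\|g_r\|\le c$, then $|\theta_{rt}-\widehat\theta_{rt}|\le C(\|g_r\|^{1/2}+\|g_t\|)$.*

To estimate $\|g_r\|$, take $2B$ disjoint blocks of size $m=\lfloor n/(4B)\rfloor$ from the second half of the data. Let $\bar g_{r,b}$ be the average of $\Delta_r(x)x_{\setminus r}$ over block $b$. Given a bound $F$ on the Frobenius norm $\|\Sigma\|_{\rm F}$, define $\Gamma_r>0$ by

$$\Gamma_r^2=2\Big(\operatorname*{median}_{1\le b\le B}\,\langle\bar g_{r,2b-1},\bar g_{r,2b}\rangle\Big)_++\frac{48F}{m}.$$

To estimate $\eta$, we search only over $k$-sparse vectors:

$$\widehat\eta=\min_{\|w\|=1,\ \|w\|_0\le k}\ \frac1n\sum_{i=1}^n|\langle w,x^{(i)}\rangle| .$$

This problem is nonconvex, and we do not claim that it can be solved efficiently. For a slack parameter $L$, our sufficiency measure is

$$\mathcal M_{rt}=\frac{L\Gamma_r}{\widehat\eta}\Big(1+\frac{L\Gamma_t}{\widehat\eta}\Big),\tag{1}$$

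with $\mathcal M_{rt}=\infty$ if $\widehat\eta=0$.

### 3.2. Behavior of the Sufficiency Measure

**Proposition 2 (Residual statistic).** *In every model and for each $r$, with probability at least $1-e^{-B/8}$, every choice of $F\ge\|\Sigma\|_{\rm F}$ gives*

$$\|g_r\|^2\le\Gamma_r^2\le3\|g_r\|^2+96F/m.$$

The next proposition says that $\widehat\eta$ rarely overstates $\eta$ by much, and limits how small it can be by chance. Part (c) produces the constant in the threshold.

**Proposition 3 (Sparse linear relations).**

*(a) On $\mathcal H_k$, $\mathbb E\widehat\eta\le C\eta$. If $k=p$, this holds on all of $\mathcal I$.*

*(b) If $k\log p=o(n)$, then $\mathbb P(\widehat\eta\ge c_0/2)\to1$ uniformly on $\mathcal R_k$.*

*(c) Let $\kappa>1/2$ and $n=\lceil\nu k\rceil$ for a fixed $\nu>1$. For any fixed $\gamma$ with $\frac{1-\kappa}{\nu-1}<\gamma<\frac\kappa2$, we have $\mathbb P(\widehat\eta\ge p^{-\gamma})\to1$ uniformly on $\mathcal R_k$.*

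**Algorithm 1. Certified edge estimate**

*Input:* the data, the hub bound $k$, and parameters $B$ and $L$.

1. Compute $\widehat\theta_r$ and $\Gamma_r$ for every $r$, using $F=C_{\max}\sqrt p$.
2. Compute $\widehat\eta$ and the measures (1).
3. Output each pair that, in at least one order $(r,t)$, has $\mathcal M_{rt}\le1/L$ and $|\widehat\theta_{rt}|\ge\alpha/2$.

*Variant for $\mathcal I$:* take $k=p$ and $F^2=2\bar S+p\log p$, where $\bar S$ is the average of $\langle x^{(2i-1)},x^{(2i)}\rangle^2$ over $i\le n/2$.

*Variant for $\mathcal F$:* skip $\widehat\eta$ and use $\mathcal M_{rt}=\Gamma_r^{1/2}+\Gamma_t$. This variant runs in polynomial time.

For $\kappa>1/2$, write

$$\nu^*=\frac{3-2\kappa}{2\kappa-1}.$$

**Theorem 1 (Guarantee for Algorithm 1).** *Fix $\delta>0$. With suitable $B$ and $L$, and after discarding surplus samples, the following hold.*

*(a) Let $\kappa<1/2$. The algorithm certifies $E_{\rm one}$ over $(\mathcal H_k,\mathcal R_k)$ if $n/(\sqrt p\log p)\to\infty$, and pairwise if $n/\sqrt p\to\infty$.*

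*(b) Let $\kappa>1/2$. Over $(\mathcal H_k,\mathcal R_k)$, it certifies $E_{\rm both}$ if $n\ge(1+\delta)\nu^*k$, and $E_{\rm one}$ if $n\ge(1+\delta)(2\nu^*-1)k$.*

*(c) The first variant certifies $E_{\rm one}$ over $(\mathcal I,\mathcal R_p)$ if $n\ge(1+\delta)p$.*

*(d) The second variant certifies $E_{\rm both}$ over $(\mathcal F,\mathcal F)$ if $n/(\sqrt p\log p)\to\infty$, and pairwise if $n/\sqrt p\to\infty$.*

## 4. Lower Bounds

Let $P$ be the model whose only edge is $\theta_{12}=\alpha$. It lies in $\mathcal H_0\cap\mathcal F$. Call a model an *impostor* if nodes 1 and 2 are non-adjacent hubs and $(X_1,X_2)$ has the same law as under $P$.

**Theorem 2 (Hubs can pass for leaves).** *Suppose that either*

*(a) $n=O(\sqrt p)$ and $\mathcal S=\mathcal H_2\cap\mathcal F$, or*

*(b) $\kappa>1/2$, $n\le(1-\delta)\nu^*k$ for a fixed $\delta\in(0,1)$, and $\mathcal S=\mathcal H_k$.*

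*Then there is a random impostor in $\mathcal S$ with the following property. Any test on $n$ samples that accepts with probability tending to one under $P$ also does so under the impostor.*

This applies to every indicator of reliability, including stability under subsampling. If it approves the edge $\{1,2\}$ under $P$, it approves the same edge under the impostor, where the edge is false. There is no conflict with Tandon & Ravikumar (2014), since impostors are not required to satisfy their assumptions.

Theorems 1 and 2 together give the thresholds.

**Corollary 1 (Sample complexity of certification).** *For certification of $E_{\rm both}$, and any fixed $\delta\in(0,1)$:*

1. *Over $(\mathcal H_k,\mathcal R_k)$ with $\kappa<1/2$, and over $(\mathcal F,\mathcal F)$, it is possible pairwise if and only if $n/\sqrt p\to\infty$.*
2. *Over $(\mathcal H_k,\mathcal R_k)$ with $\kappa>1/2$, it is possible if $n\ge(1+\delta)\nu^*k$, and impossible even pairwise if $n\le(1-\delta)\nu^*k$.*
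3. *Over $(\mathcal I,\mathcal R_p)$, it is possible if $n\ge(1+\delta)p$, and impossible even pairwise if $n\le(1-\delta)p$.*

*The same holds with $\mathcal H_0$ in place of $\mathcal R_k$ and $\mathcal R_p$.*

Some gaps remain. For $1/2<\kappa<1$, we locate the threshold for $E_{\rm one}$ only between $\nu^*k$ and $(2\nu^*-1)k$. In the setting of item 1, our bounds for the whole graph differ by a logarithmic factor. We do not treat $\kappa=1/2$. Finally, our recovery guarantees need bounded $\Lambda_{\max}(\Sigma)$, which excludes large stars with constant edge weights.

## Appendix A. Proofs for Section 2

We use four standard facts. In the first two, the $\sigma_j$ are independent uniform signs.

**(F1)** For all $a$ and $v$, $\mathbb E|a+\sum_jv_j\sigma_j|\ge\|v\|/\sqrt2$ (Szarek, 1976, and symmetry).

**(F2)** $\sup_a\mathbb P(|\sum_jv_j\sigma_j-a|\le\tau)\le C\big(\sum_j\min(v_j^2/\tau^2,1)\big)^{-1/2}$ (Rogozin, 1961).

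**(F3)** Let $f$ be 2-Lipschitz and let $y^{(i)}\in[-1,1]^p$ be i.i.d. With probability at least $1-p^{-2}$,

$$\sup_{\|w\|_1\le R}\Big|\frac1n\sum_if(\langle w,y^{(i)}\rangle)-\mathbb Ef(\langle w,y^{(1)}\rangle)\Big|\le CR\sqrt{\log p/n}.$$

This follows from symmetrization, contraction (Ledoux & Talagrand, 1991) and bounded differences.

**(F4)** If $Y$ is the sum of $K$ draws without replacement from $y_1,\dots,y_N$, then $\mathbb Ee^Y\le(N^{-1}\sum_je^{y_j})^K$ (Hoeffding, 1963).

**Proof of Lemma 1.** We use the coupling of Edwards & Sokal (1988). Independently of $X$ and of each other, mark the edges $ij$ with probabilities $1-e^{-2|\theta_{ij}|}$. A *bond* is a marked edge that is satisfied, meaning $\theta_{ij}X_iX_j>0$.

In the joint weight of spins and bonds, a non-bond contributes $e^{-|\theta_{ij}|}$ whatever the spins are. A bond contributes $2\sinh|\theta_{ij}|$ if satisfied and zero otherwise. So, given the bonds, $X$ is uniform on the configurations that satisfy them. In particular, let $I$ be the set of nodes that meet no bond. Given the bonds and $X_{V\setminus I}$, the spins in $I$ are independent uniform signs.

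The set $I$ contains the set $J$ of non-hubs that meet no marked edge. Each non-hub lies in $J$ with probability at least $q=e^{-2\beta}$.

(a) We may assume $w_{V\setminus H}\neq0$. By (F1),

$$\sqrt2\,\mathbb E|\langle w,X\rangle|\ge\mathbb E\|w_J\|\ge\mathbb E\|w_J\|^2/\|w_{V\setminus H}\|\ge q\|w_{V\setminus H}\|.$$

(b) We may assume $A\ge1$. Put $a_j=\min(w_j^2/\tau^2,1)$. For distinct non-hubs $i,j$,

$$\operatorname{Cov}(1_{i\in J},1_{j\in J})=\mathbb P(i,j\in J)(1-e^{-2|\theta_{ij}|})\le2|\theta_{ij}|.$$

Hence $\sum_{j\in J}a_j$ has mean at least $qA^2$ and variance at most $(1+2\beta)A^2$. By Chebyshev's inequality, $\sum_{j\in I}a_j\ge qA^2/2$ except with probability $C/A^2$. Now apply (F2) conditionally.

(c) Given the bonds, the spins are constant on each connected cluster, and the cluster signs are independent and uniform. Since $w\ge0$, the vector of cluster sums of $w$ has norm at least $\|w\|$. Apply (F1). ∎

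**Proof of Lemma 2.** The vector $\theta_r$ is feasible and is a stationary point of the population loss. By (F3) with $y=x_rx$, the excess population loss of $\widehat\theta_r$ is at most $C\sqrt{\log p/n}$. The function $\log(1+e^{-2h})$ has second derivative at least $\cosh^{-2}\beta$ on $[-\beta,\beta]$. So the excess loss is at least $c\,\mathbb E_X\langle\theta_r-\widehat\theta_r,X\rangle^2$. ∎

## Appendix B. Proofs for Section 3

**Proof of Proposition 1.** Let $w=\theta_r-\widehat\theta_r$, $u=\langle w,X\rangle$ and $M=\mathbb E|u|$. For $|h|\le\beta$,

$$u(\tanh(h+u)-\tanh h)\ge c\min(u^2,|u|)\ge c\,u^2/(1+|u|).$$

The last expression is convex in $|u|$. Take $h=\langle\widehat\theta_r,X\rangle$ and apply Jensen's inequality:

$$c\,\frac{M^2}{1+M}\le\langle g_r,w\rangle\le\|g_r\|\|w\|.\tag{2}$$

Next, $\mathbb E[\Delta_tu]=w_t\mathbb E[\Delta_tX_t]+\langle g_t,w\rangle$. Since $|\Delta_t|\le2$ and $\Delta_tX_t\ge1-\tanh\beta$,

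$$|w_t|\le C(M+\|g_t\|\|w\|).\tag{3}$$

In every model, $\|w\|\le M/\eta$. When $\|g_r\|/\eta$ is small enough, (2) therefore gives $M\le C\|g_r\|/\eta$, and (3) gives the first claim.

In a ferromagnet, Lemma 1(c) gives $\|\theta_r\|\le\sqrt2(M+\beta)$, so $\|w\|\le C(1+M)$. When $\|g_r\|$ is small enough, (2) gives $M\le C\|g_r\|^{1/2}$ and hence $\|w\|\le C$. Now use (3). ∎

**Proof of Proposition 2.** Condition on $\widehat\theta_r$, and put $F_0=\|\Sigma\|_{\rm F}$. The covariance $G$ of $\Delta_r(X)X_{\setminus r}$ satisfies $0\preceq G\preceq4\mathbb EX_{\setminus r}X_{\setminus r}^\top$, so $\|G\|_{\rm F}\le4F_0$. Each inner product $T$ in the median has mean $\|g_r\|^2$ and variance

$$\frac{\|G\|_{\rm F}^2}{m^2}+\frac{2g_r^\top Gg_r}{m}\le\frac{16F_0^2}{m^2}+\frac{8F_0\|g_r\|^2}{m}.$$

By Chebyshev's inequality, $|T-\|g_r\|^2|\le\|g_r\|^2/2+24F_0/m$ with probability at least $3/4$. By Hoeffding's inequality, the median obeys the same bound with probability at least $1-e^{-B/8}$. Rearranging gives the claim. ∎

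**Proof of Proposition 3.** (a) Let $w$ attain $\eta$. If $k=p$, then $w$ is feasible for $\widehat\eta$, so $\mathbb E\widehat\eta\le\eta$.

For a model in $\mathcal H_k$, Lemma 1(a) gives $\|w_{V\setminus H}\|\le C_1\eta$. If $C_1\eta>1/2$, use $\widehat\eta\le1$. Otherwise $\|w_H\|\ge1/2$ and

$$\mathbb E|\langle w_H,X\rangle|\le\eta+\sqrt{C_{\max}}\,C_1\eta.$$

The vector $w_H/\|w_H\|$ is feasible for $\widehat\eta$, which proves (a).

(b) Apply (F3) with $f=|\cdot|$ and $R=\sqrt k$.

(c) We separate concentrated vectors from spread ones, as in Rudelson & Vershynin (2008), and discretize by random rounding, as in Livshyts (2021). Put $\tau=p^{-\gamma}$, $R=\sqrt n/\log p$ and $D(w)=\frac1n\sum_i|\langle w,x^{(i)}\rangle|$. By (F3), with probability tending to one, $D(w)\ge c_0/2$ for all unit vectors with $\|w\|_1\le R$.

Suppose a $k$-sparse unit vector $w$ has $\|w\|_1>R$ and $D(w)<\tau$. Round its coordinates independently and without bias to adjacent multiples of $\tau/\sqrt k$. The rounded vector $v$ has $\mathbb ED(v-w)\le\tau/2$, where the expectation is over the rounding. So $D(v)\le2\tau$ for some $v$ in

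$$\mathcal N=\{v\in(\tau/\sqrt k)\mathbb Z^p:\ \|v\|_0\le k,\ \|v\|\le2,\ \|v\|_1\ge3R/4\}.$$

A volume bound gives $|\mathcal N|\le(ep/k)^k(C/\tau)^k$.

Fix $v\in\mathcal N$. The hubs and the coordinates with $|v_j|>\tau$ number at most $2k/\log^3p+4/\tau^2=o(R^2)$. By Cauchy–Schwarz they contribute at most $R/4$ to $\|v\|_1$. The remaining coordinates thus have squared norm at least $R^2/(4k)\ge1/(4\log^2p)$.

By Lemma 1(b), $\langle v,X\rangle$ lies in any given interval of length $2\tau$ with probability at most $C\tau\log p$. Summing over intervals gives $\mathbb Ee^{-|\langle v,X\rangle|/\tau}\le C\tau\log p$. By Markov's inequality,

$$\mathbb P(D(v)\le2\tau)\le e^{2n}(C\tau\log p)^n.$$

The union bound over $\mathcal N$ is $\exp\{k\log p\,[\,1-\kappa-(\nu-1)\gamma+o(1)\,]\}$, which tends to zero. ∎

**Proof of Theorem 1.** For the whole graph take $B=\lceil16\log p\rceil$. For one pair, let $B\to\infty$ slowly enough that $B\sqrt p/n\to0$. In both cases let $L\to\infty$. All events below have probability tending to one, uniformly over the relevant class and simultaneously for all nodes under consideration.

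*The bound $F$.* On $\mathcal H_k$ and $\mathcal F$, we have $\|\Sigma\|_{\rm F}\le C_{\max}\sqrt p$. In case (c), $\bar S$ has mean $\|\Sigma\|_{\rm F}^2$. Its variance is at most $Cp\|\Sigma\|_{\rm F}^2$, because its terms lie in $[0,p^2]$ and $n\ge p$. If $\|\Sigma\|_{\rm F}^2>p\log p$, Chebyshev's inequality gives $2\bar S\ge\|\Sigma\|_{\rm F}^2$. So $F\ge\|\Sigma\|_{\rm F}$ in either case. On $\mathcal R_p$, Markov's inequality gives $F^2\le Cp\log p$.

*No false edges.* Proposition 2 gives $\|g_r\|\le\Gamma_r$. In cases (a)–(c), Proposition 3(a) and Markov's inequality give $\widehat\eta\le L\eta$. In all four cases, Proposition 1 now shows that

$$\mathcal M_{rt}\le1/L\quad\Longrightarrow\quad|\theta_{rt}-\widehat\theta_{rt}|\le C/L<\alpha/2.$$

Hence no false edge is output, and an edge with $|\theta_{rt}|\ge\alpha$ is output whenever $\mathcal M_{rt}\le1/L$.

*Recovery.* Here $\Lambda_{\max}(\Sigma)\le C_{\max}$. By Cauchy–Schwarz, every node satisfies

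$$\|g_r\|^2\le C_{\max}\min\{4,\ \mathbb E_X\langle\theta_r-\widehat\theta_r,X\rangle^2\}.$$

Lemma 2 and Proposition 2 then give $\Gamma_t\le C$ at every node, and

$$\Gamma_r^2\le C\big(\sqrt{\log p/n}+BF/n\big)\qquad(r\notin H).\tag{4}$$

In cases (a) and (d), the right side of (4) tends to zero. In case (a) we also have $\widehat\eta\ge c_0/2$, by Proposition 3(b). Letting $L$ grow slowly enough proves both cases.

In cases (b) and (c), keep $n=\lceil\nu k\rceil$ samples, where $\nu k$ is the stated sample size, and take $L=\log p$. Put

$$\gamma_0=\frac{2\kappa-1}{4},\qquad\text{so that}\qquad\nu^*=1+\frac{1-\kappa}{\gamma_0}.$$

By (4), $\Gamma_r\le p^{-\gamma_0+o(1)}$ at non-hubs. If $\nu>\nu^*$, Proposition 3(c) applies with some $\gamma<\gamma_0$, and $\mathcal M_{rt}\le p^{\gamma-\gamma_0+o(1)}$ for $r,t\notin H$. If $\nu>2\nu^*-1$, it applies with some $\gamma<\gamma_0/2$, and $\mathcal M_{rt}\le p^{2\gamma-\gamma_0+o(1)}$ for $r\notin H$ and all $t$. Both bounds are eventually below $1/L$. Case (c) has $\kappa=1$, where $2\nu^*-1=1$. ∎

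## Appendix C. Proof of Theorem 2

Write $x=(x_1,x_2,z)$, where $z\in\{-1,1\}^N$ and $N=p-2$, and put $s=x_1+x_2$. For two independent copies $Q,Q'$ of the random impostor, let

$$\Psi=\mathbb E_P\Big[\frac{Q(X)}{P(X)}\,\frac{Q'(X)}{P(X)}\Big].$$

The likelihood ratio of the $n$-sample mixture has second moment $\mathbb E\Psi^n$ under $P$. By Cauchy–Schwarz, a test that rejects with probability $\pi$ under $P$ rejects with probability at most $(\pi\,\mathbb E\Psi^n)^{1/2}$ under the mixture. So it suffices to construct impostors in $\mathcal S$ with $\mathbb E\Psi^n=O(1)$. To check membership in $\mathcal S$ we use

$$\Lambda_{\max}(\Sigma)\le2+\Lambda_{\max}(\mathbb Ezz^\top).$$

### C.1. Two hubs

Let $d=\lceil\sqrt p\rceil$, let $S$ be a uniform $d$-subset of $[N]$, and set

$$Q_S(x)\propto\exp\Big(a\,s\sum_{j\in S}z_j\Big),\qquad a>0,\quad\cosh(2a)^d=e^{2\alpha}.$$

Summing over $z$ shows that $(X_1,X_2)$ has the same law as under $P$. Since $a^2\sim\alpha/d$, the hubs are exactly nodes 1 and 2 for large $p$.

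Given $s$, the $z_j$ are independent with means $\tanh(as)1_{j\in S}$. Hence $\Lambda_{\max}(\Sigma)\le3+4a^2d\le C_{\max}$ and $\Psi\le\exp(4a^2|S\cap S'|)$. For $n=O(\sqrt p)$, (F4) gives

$$\mathbb E\Psi^n\le\exp\{(d^2/N)(e^{4a^2n}-1)\}=O(1).$$

This proves (a).

### C.2. Many hubs: the construction

We may take $n=\lfloor\nu k\rfloor$ with $\nu=(1-\delta)\nu^*$. Put $K=k-2$ and $\epsilon^2=\sqrt p/k$. Then $\epsilon=p^{-\gamma_0+o(1)}\to0$ and $\epsilon^2\ge k^{-1/2}$. Since $\nu<\nu^*$, we can fix $\delta_1\in(0,1)$ with

$$(1+\delta_1)\nu<1\ \text{ if }\nu<1,\qquad(\nu-1)\gamma_0<(1-\delta_1)(1-\kappa)\ \text{ if }\nu\ge1.\tag{5}$$

Draw a uniform $K$-subset $S\subseteq[N]$, and then a uniform unit vector $w$ supported on $S$. Call $w$ *typical* if:

1. $\|w\|_\infty\le K^{-1/2}\log K$;
2. $\sum_jw_j^4\le4/K$;
3. every set of at least $\delta_1K$ coordinates of $S$ carries squared norm at least $\delta_1^3/8$.

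Representing $w$ as a normalized Gaussian vector shows that it is typical with probability $1-o(1)$. For the third property, the law of large numbers shows that fewer than $\delta_1K/2$ coordinates of $S$ have $|w_j|\le\delta_1/(2\sqrt K)$.

Condition $w$ on being typical, and set

$$Q_w(x)\propto\exp(-u^2/2+a\,us),\qquad u=\langle w,z\rangle/\epsilon,$$

with $a=a(w)$ chosen below. This is a zero-field Ising model with $\theta_{12}=0$ and at most $k$ non-isolated nodes.

Let $\varphi(y)=e^{-y^2/2}$ and $Z_w(b)=\mathbb E_z\varphi(u-b)$, where $\mathbb E_z$ denotes the uniform average. Fourier inversion gives

$$\varphi(u-b)=\frac{\epsilon}{\sqrt{2\pi}}\int e^{-\epsilon^2\xi^2/2-i\epsilon b\xi}\,e^{i\xi\langle w,z\rangle}\,d\xi.\tag{6}$$

The range $|\xi|>K^{1/3}$ contributes $O(e^{-cK^{1/6}})$. This is smaller than every power of $1/p$, and we call such terms negligible. In the remaining range, $\max_j|\xi w_j|=o(1)$. There, $\mathbb E_ze^{i\xi\langle w,z\rangle}=\prod_j\cos(\xi w_j)$ lies in $[0,e^{-\xi^2/2}]$, and it tends to $e^{-\xi^2/2}$ for each fixed $\xi$. By dominated convergence,

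$$Z_w(b)=(1+o(1))\,\epsilon\tag{7}$$

uniformly over typical $w$ and bounded $b$.

Under $Q_w$, the law of $(X_1,X_2)$ is proportional to $e^{a^2s^2/2}Z_w(as)$, and $Z_w$ is even. Let $a$ be the smallest positive solution of $e^{2a^2}Z_w(2a)=e^{2\alpha}Z_w(0)$. By (7) and continuity, it exists and tends to $\sqrt\alpha$. The law of $(X_1,X_2)$ now agrees with $P$. Nodes 1 and 2 have total weight at least $a/\epsilon\to\infty$, so $Q_w$ is an impostor, and

$$Q_w(x)/P(x)=\varphi(u-as)/Z_w(as).\tag{8}$$

For $j\ne l$ and $|\xi|\le K^{1/3}$,

$$\mathbb E_z[z_jz_le^{i\xi\langle w,z\rangle}]=-\tan(\xi w_j)\tan(\xi w_l)\prod_h\cos(\xi w_h).$$

So (6)–(8) give $|\mathbb E_{Q_w}z_jz_l|\le(1+o(1))|w_jw_l|$, up to a negligible term. The off-diagonal part of $\mathbb E_{Q_w}zz^\top$ thus has Frobenius norm at most $1+o(1)$. Hence $\Lambda_{\max}(\Sigma)\le4+o(1)$ and $Q_w\in\mathcal H_k$.

### C.3. The correlation of two impostors

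**Lemma 3.** *Let $\rho=\langle w,w'\rangle$. There is a constant $\rho_0\in(0,1/2)$ such that, uniformly over typical $w,w'$ and for large $p$,*

$$\Psi\le(1+o(1))(1-\rho^2+\epsilon^2)^{-1/2},\tag{9}$$

$$\Psi\le1+\tfrac{1+\delta_1}{2}\rho^2+C\epsilon^2|\rho|+C/K\qquad\text{if }|\rho|\le\rho_0.\tag{10}$$

**Proof.** It suffices to prove both bounds conditionally on $s$. Put $b=a(w)s$, $b'=a(w')s$ and $u'=\langle w',z\rangle/\epsilon$. By (6),

$$\mathbb E_z[\varphi(u-b)\varphi(u'-b')]=\frac{\epsilon^2}{2\pi}\iint e^{-\epsilon^2(\xi^2+\zeta^2)/2}\cos(\epsilon b\xi+\epsilon b'\zeta)\,\Phi\,d\xi\,d\zeta,\tag{11}$$

where $\Phi=\prod_j\cos(\xi w_j+\zeta w_j')$. At negligible cost we restrict to $|\xi|,|\zeta|\le K^{1/3}$. In this box, $0\le\Phi\le e^{-(\xi^2+\zeta^2+2\rho\xi\zeta)/2}$. The resulting Gaussian integral is $\epsilon^2((1+\epsilon^2)^2-\rho^2)^{-1/2}$. With (7) and (8), this proves (9).

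The product $Z_w(b)Z_{w'}(b')$ is given by (11) with $\Phi$ replaced by $\Phi_0=\prod_j\cos(\xi w_j)\cos(\zeta w_j')$. In the box, $0\le\Phi_0\le e^{-(\xi^2+\zeta^2)/2}$ and

$$\Phi=\Phi_0\prod_j(1-y_j),\qquad y_j=\tan(\xi w_j)\tan(\zeta w_j')=o(1).$$

Let $Y=\sum_jy_j$. Since $e^{-y-y^2}\le1-y\le e^{-y}$ for $|y|\le1/2$,

$$\Phi-\Phi_0=\Phi_0(-Y+\mathcal E),\qquad|\mathcal E|\le\Big(\tfrac12Y^2+\sum_jy_j^2\Big)e^{|Y|}.$$

Typicality and Hölder's inequality give

$$|Y-\rho\xi\zeta|\le C|\xi\zeta|(\xi^2+\zeta^2)/K,\qquad\sum_jy_j^2\le C\xi^2\zeta^2/K.$$

The function $\Phi_0Y$ is odd in each variable. So it pairs only with the term $-\sin(\epsilon b\xi)\sin(\epsilon b'\zeta)$ of the cosine in (11), and that term is $O(\epsilon^2|\xi\zeta|)$. The contribution of $\Phi_0Y$ is therefore at most $C\epsilon^4(|\rho|+1/K)$.

If $|\rho|\le\rho_0$, then $|Y|\le\rho_0(\xi^2+\zeta^2)$ throughout the box for large $p$. The contribution of $\Phi_0\mathcal E$ is then at most

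$$\epsilon^2\big[\tfrac12\rho^2(1-2\rho_0)^{-3}+C/K\big].$$

Choose $\rho_0$ with $(1-2\rho_0)^{-3}<1+\delta_1$. Dividing by $Z_w(b)Z_{w'}(b')=(1+o(1))\epsilon^2$ proves (10). ∎

### C.4. The second moment

Since $n=O(K)$ and $n\epsilon^2=O(\sqrt p)$, inequality (10) gives

$$\Psi^n\le C\exp\big(\tfrac{1+\delta_1}{2}n\rho^2+C\sqrt p\,|\rho|\big)\qquad(|\rho|\le\rho_0).\tag{12}$$

Fix a typical $w$. Once $\Psi^n$ is bounded through (9) or (12), we may drop the conditioning on $w'$ at the cost of a factor $1+o(1)$. Then $\rho$ has the law of $\sqrt W\,U$. Here $W=\|w_{S'}\|^2\le1$, and $U$ is the first coordinate of an independent uniform unit vector in $\mathbb R^K$. The density of $U$ at $y$ is at most

$$\sqrt K(1-y^2)^{(K-3)/2}\le\sqrt K\,e^{-(K-3)y^2/2}.\tag{13}$$

By passing to subsequences, we may assume that $k/p$ converges.

*Case 1: the limit is positive.* Then $\kappa=1$, $\nu<1$ and $p=O(K)$. We use $|\rho|\le|U|$. By (5), (12) and (13), the range $|\rho|\le\rho_0$ contributes $O(1)$. By (9) and (13), the remaining range contributes at most

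$$e^{o(K)}(1-\rho_0^2)^{(K-3-n)/2}=o(1).$$

*Case 2: $k=o(p)$.* We use the bound

$$\mathbb P(|S\cap S'|\ge yK)\le2^K(K/N)^{yK}.\tag{14}$$

Put $W_0=\min\{\rho_0^2,1/(8\nu)\}$ and $W_1=1-\delta_1^3/8$, and consider three ranges.

If $W\le W_0$, then (12) applies. Integrating over $U$ with (13) gives at most $Ce^{\lambda W}$, where $\lambda=Cp/K$. Because $\kappa>1/2$, we have $\lambda\|w\|_\infty^2\to0$. So (F4) gives

$$\mathbb Ee^{\lambda W}\le(1+2\lambda/N)^K=O(1).$$

If $W_0<W\le W_1$, then $\Psi\le C$ by (9). Cauchy–Schwarz and the second typicality property give $|S\cap S'|\ge W_0^2K/4$. By (14), this range contributes at most $C^K(K/N)^{cK}=o(1)$.

If $W>W_1$, the third typicality property gives $|S\cap S'|\ge(1-\delta_1)K$. Moreover,

$$\sup_{0\le y\le1}y^{(K-3)/2}(y+\epsilon^2)^{-n/2}\le\epsilon^{-(n-K+3)_+}.$$

By (9), (13) and (14), this range contributes at most

$$C^K(K/N)^{(1-\delta_1)K}\,\epsilon^{-(n-K+3)_+}.$$

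For $\nu<1$, this tends to zero because $K/N\to0$. For $\nu\ge1$, it equals

$$\exp\big\{k\log p\,\big[(\nu-1)\gamma_0-(1-\delta_1)(1-\kappa)+o(1)\big]\big\},$$

which tends to zero by (5).

Thus $\mathbb E\Psi^n=O(1)$ in both cases, which proves (b). ∎
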